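\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{When Standard Errors Add: Sharp Limits of Quantile A/B Testing under Strong Local Differential Privacy}
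\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Waiting for two confidence intervals to separate is usually a wasteful test, because it adds standard errors where an efficient test adds variances. We show that strong local privacy makes this loss unavoidable for quantiles. Consider sequential tests with finite-sample level $\alpha$ over Lipschitz densities whose Lipschitz constant is unknown. For $\eps\le\log(5/3)$, the expected sample sizes of every sequentially interactive $\eps$-locally private test must be large enough for the nominal Gaussian intervals to separate, up to a relative error proportional to the gap between the quantiles. The bound is attained at each fixed $\alpha$ by a test tuned to the alternative. With equal densities, the optimal sample size is twice what the private asymptotic variance suggests. For randomized threshold queries, we also find the exact complexity of quantile best-arm identification as $\alpha\to0$, at all gaps and privacy levels, and attain it without tuning. For small gaps, a strict loss persists at every finite $\eps$. Explicit tests show that it can be reduced when privacy is weak and removed when the Lipschitz constant is known.
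\end{abstract}

\noindent\textbf{Keywords:} A/B testing, anytime-valid inference, best-arm identification, local differential privacy, lower bounds, quantiles

\section{Introduction}

Many online experiments ask which of two populations has the larger quantile, such as a median salary or a tail latency. When the records are sensitive, local differential privacy (LDP) lets each participant release only a randomized message \citep{warner,djw}. Such messages carry little information, so a constant factor in the sample size can decide whether an experiment is feasible.

\citet{chw} construct asymptotic confidence sequences for a quantile from randomized threshold comparisons. For arm $k$, with $\tau$-quantile $q_k$ and density $f_k$, their estimator has asymptotic variance
\begin{equation}\label{eq:sigma}
\sigma_k^2=\frac{v}{f_k(q_k)^2},\qquad
v=\frac{1-r^2(2\tau-1)^2}{4r^2},\qquad r=\tanh(\eps/2).
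\end{equation}
Their A/B test and best-arm procedure stop when arm-wise intervals separate. They note that this rule may be conservative compared with dedicated two-sample tests, and they leave finite-sample calibration open. We ask how many samples a dedicated test with a finite-sample guarantee can save.

A Gaussian calculation suggests up to one half. To leading order at a small level $\alpha$, an interval based on $n_k$ records has half-width $\sigma_k\{2\log(1/\alpha)/n_k\}^{1/2}$. Two such intervals, centered at quantiles a distance $\Delta$ apart, separate when
\begin{equation}\label{eq:overlap}
\sqrt{2\log(1/\alpha)}\left(\frac{\sigma_1}{\sqrt{n_1}}+\frac{\sigma_2}{\sqrt{n_2}}\right)\le\Delta .
\end{equation}
A test based on the estimated difference replaces the parenthesis by $(\sigma_1^2/n_1+\sigma_2^2/n_2)^{1/2}$ \citep{schenker}. After optimizing the allocation, the total sample sizes per unit of $\log(1/\alpha)$ are, respectively,
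\begin{equation}\label{eq:benchmarks}
T_{\rm sep}=\frac{2(\sigma_1^{2/3}+\sigma_2^{2/3})^3}{\Delta^2},
\qquad
T_{\rm G}=\frac{2(\sigma_1+\sigma_2)^2}{\Delta^2}.
\end{equation}
Their ratio lies in $(1,2]$ and equals $2$ when $\sigma_1=\sigma_2$. For Gaussian means, $T_{\rm G}$ is the optimum \citep{kcg}. For non-private quantiles, \citet{hr} pool the evidence of the two arms in a distribution-free test. We prove that under strong local privacy the optimum for nearby quantiles is instead $T_{\rm sep}$.

The reason is easy to see if both arms are queried at one point $x\in(q_1,q_2)$. The quantiles could be equal and lie just above $x$, which changes only the responses of arm 1. They could also lie just below $x$, which changes only those of arm 2. Each arm must therefore supply all of the required evidence by itself. Raw records escape this argument because they answer all threshold queries at once. A general private message can also depend on many thresholds, and the main task is to show that this does not help.

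Existing lower bounds for private quantiles concern estimation. \citet{liu23} bound the variance of median estimators under binary randomized response, and \citet{aamand} determine the minimax order on a finite domain. \citet{steinberger} develops parametric efficiency theory, and \citet{liuhu} study inference for many quantiles. Work on private comparisons includes nonasymptotic A/B tests for means \citep{wwr}, separation rates for equality of distributions \citep{mun,kent}, and quantile bandits under central privacy \citep{nikolakakis}. \citet{luong} study best-arm identification with one-bit feedback. To our knowledge, no sharp constant was known for locally private quantile comparisons.

The main contributions are the following. Validity always means finite-sample validity, and the Lipschitz constant is unknown unless we say otherwise.
\begin{enumerate}
\item For $\eps\le\log(5/3)$, condition \eqref{eq:overlap} describes the expected sample sizes attainable by sequentially interactive LDP tests, up to a factor $1+O(\Delta)$, at every $\alpha<1/2$. Under a monotone likelihood ratio, we also give explicit bounds for moderate fixed gaps that match as $\eps\to0$.
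\item For randomized threshold queries, we find the exact complexity as $\alpha\to0$ for any number of arms with a unique best arm, any gaps, and any $\eps$. A distribution-free interval-separation rule attains it.
\item At every finite $\eps$, the small-gap optimum strictly exceeds $T_{\rm G}$. For medians in a shift model, it falls below $T_{\rm sep}$ as $\alpha\to0$ once $e^\eps>2+2\sqrt2$. With a known Lipschitz constant, $T_{\rm G}$ is attainable as $\Delta\to0$.
\end{enumerate}

Our lower bounds average a change-of-measure inequality over null distributions, following \citet{chernoff} and \citet{gk}. Bounding a private channel one output at a time is in the spirit of \citet{kov} and of \citet{kalinin}, who prove exact optimality of a sign mechanism for a Gaussian mean at small $\eps$. That validity over rough distributions has a cost at smooth ones is familiar from \citet{low}. The new ingredient is a family of nulls against which no strongly private message is more informative than one threshold query.

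Section~\ref{sec:method} gives the model and the procedure. Section~\ref{sec:theory} states the lower bounds, Section~\ref{sec:apps} applies them, and Section~\ref{sec:end} concludes. All proofs are in the appendices.

\section{Methodology}\label{sec:method}

\subsection{Private Protocols and Finite-Sample Validity}

Fix $\tau\in(0,1)$, $\eps\in(0,\infty)$ and $\alpha\in(0,1/2)$. An instance $\bF=(F_1,\ldots,F_K)$ consists of $K\ge2$ distributions on $\R$, with quantiles $q_k=\inf\{x:F_k(x)\ge\tau\}$. It is \emph{regular} if every arm satisfies the distributional assumptions of \citet{chw}:
\begin{description}
\item[(A1)] $F_k$ has a density $f_k$, and $f_k(q_k)>0$.
\item[(A2)] $f_k$ is bounded and Lipschitz, with constants that may depend on $F_k$.
\end{description}

\begin{definition}[Private Protocol]
A Markov kernel $R$ from $\R$ to a standard Borel space is $\eps$-LDP if $R(B\mid x)\le e^\eps R(B\mid x')$ for all $B,x,x'$. At time $t$, a protocol uses past messages and independent public randomness to select an arm $I_t$ and an $\eps$-LDP kernel $R_t$. It observes the output of $R_t$ on a fresh record from $F_{I_t}$.
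\end{definition}

A \emph{threshold protocol} uses only the following kernels. The analyst chooses $x$. The holder of a record $\xi$ reports $\ind(\xi\le x)$ with probability $r$, and a fair bit otherwise. On arm $k$, the report is Bernoulli with mean $p(F_k(x))$, where
\[
p(z)=(1-r)/2+rz,\qquad p_0=p(\tau).
\]
The recursions of \citet{chw} use these kernels. Note that $e^\eps-1=2r/(1-r)$ and $p_0(1-p_0)=r^2v$.

\begin{definition}[Valid Procedures]
A \emph{valid test} is a protocol for $K=2$ with a rejection time $N$ such that $\Pp(N<\infty)\le\alpha$ on every regular instance with $q_1=q_2$. A \emph{valid identification procedure} is a protocol with a stopping time $N$ and an output $\widehat k$ such that $\Pp(N<\infty,\ q_{\widehat k}<\max_jq_j)\le\alpha$ on every regular instance. A \emph{valid procedure} is either of these.
\end{definition}

A null of the form $q_2-q_1=\delta_0$ reduces to this one by translating an arm. Write $\kl$ for the Bernoulli relative entropy, and put
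\[
\ell_\alpha=\log(1/\alpha)\ \text{ for tests},\qquad
\ell_\alpha=\kl(1-\alpha,\alpha)\ \text{ for identification}.
\]
In both cases $\ell_\alpha\sim\log(1/\alpha)$ as $\alpha\to0$.

We evaluate procedures at a regular instance $\bF$ with a unique best arm, labeled so that $q_K>q':=\max_{k<K}q_k$. Expectations are under $\bF$, and $n_k$ is the expected number of records drawn from arm $k$. The lower bounds allow the procedure to depend on $\bF$.

\subsection{Confirmation at a Common Threshold}

Choose an arm $k$, a threshold $x$, and a guess $\widehat p\in[p(0),p(1)]\setminus\{p_0\}$. From fresh reports $Z_1,Z_2,\ldots$ at $x$, form
\begin{equation}\label{eq:walk}
S_n=\sum_{i=1}^n\left\{Z_i\log\frac{\widehat p}{p_0}+(1-Z_i)\log\frac{1-\widehat p}{1-p_0}\right\}.
\end{equation}
When $S_n$ reaches a boundary $b$, we \emph{confirm} the statement $q_k\le x$ if $\widehat p>p_0$, and the statement $q_k>x$ if $\widehat p<p_0$. If the statement is false, $e^{S_n}$ is a nonnegative supermartingale. By Ville's inequality, it is then confirmed with probability at most $e^{-b}$, whatever $F_k$ is. This is a one-sided form of the test of \citet{wald}. Sequential sign tests are used similarly for root finding by \citet{fhw} and \citet{ybr}.

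With the correct guess, the walk has drift $d_k(x)=\kl(p(F_k(x)),p_0)$. The cheapest threshold that separates the best arm from the others therefore costs, per unit of $b$,
\begin{equation}\label{eq:T}
T(\bF)=\min_{q'<x<q_K}\ \sum_{k=1}^K\frac1{d_k(x)} .
\end{equation}
The minimum exists because the sum is continuous and diverges at both endpoints. Algorithm~\ref{alg} estimates the minimizer from a pilot sample. It maintains intervals $(L_k,U_k]$ and stops when one lies to the right of all the others.

\begin{algorithm}[htbp]
\caption{Interval Separation at a Common Threshold}\label{alg}
\begin{algorithmic}[1]
\State Set $L_k\gets-\infty$ and $U_k\gets\infty$ for all $k$, and $s_0\gets\lceil\log^{1/4}(1/\alpha)\rceil$
\For{$s=s_0,s_0+1,\ldots$}
\State Query every arm $s$ times at every point of the grid $\{i/s:i\in\mathbb Z,\ |i|\le s^2\}$
\State Let $\widehat p_k(x)$ be the mean reports, clipped to $[p(0),p(1)]$
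\State Call $x$ eligible if $\widehat p_k(x)<p_0$ for one arm and $\widehat p_k(x)>p_0$ for all the others
\If{some grid point is eligible}
\State Choose an eligible $x$ minimizing $\sum_k1/\kl(\widehat p_k(x),p_0)$
\For{$k=1,\ldots,K$}
\State Run \eqref{eq:walk} with guess $\widehat p_k(x)$ until $S_n\ge b_s:=\log\{Ks(s+1)/\alpha\}$ or $n=s^5$
\State If $q_k\le x$ is confirmed, set $U_k\gets\min(U_k,x)$
\State If $q_k>x$ is confirmed, set $L_k\gets\max(L_k,x)$
\EndFor
\EndIf
\State If $L_k\ge\max_{j\ne k}U_j$ for some $k$, stop and output $k$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Lower Bounds and Optimality}\label{sec:theory}

We first treat threshold protocols, with no restriction on the privacy level or the gaps.

\begin{theorem}[Exact Complexity of Threshold Protocols]\label{thm:threshold}
Let $\bF$ be regular with a unique best arm.
\begin{enumerate}
\item[(i)] Every valid threshold procedure has $\E N\ge\ell_\alpha T(\bF)$.
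\item[(ii)] For $K=2$, a valid threshold test tuned to $\bF$ has $\E N\le\{\log(1/\alpha)+\eps\}T(\bF)$.
\item[(iii)] For arbitrary arm distributions, the intervals of Algorithm~\ref{alg} contain their quantiles at all times with probability at least $1-\alpha$. The algorithm is thus valid, and at $\bF$ it satisfies $\E N/\log(1/\alpha)\to T(\bF)$ as $\alpha\to0$.
\end{enumerate}
\end{theorem}

Spreading queries over several thresholds and pooling the evidence therefore gains nothing. The location of the queries does matter. Since $d_k(q_k)=0$, the best place to estimate a quantile is a poor place to certify a comparison.

We now allow arbitrary private messages. Put $\Delta_k=q_K-q_k$ and $\Delta=\max_k\Delta_k$. The error terms use the following condition on the instance where the sample size is evaluated.
\begin{description}
\item[(A3)] The densities of $\bF$ are $\Lambda$-Lipschitz, $f_k(q_k)\ge f_0>0$ for every $k$, and $\Delta\le\Delta_0$.
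\end{description}
Here $\Delta_0>0$ is a sufficiently small constant. Both $\Delta_0$ and the constants $C$ below depend only on $(\tau,\eps,\Lambda,f_0)$.

\begin{theorem}[Standard Errors Add]\label{thm:main}
Let $\eps\le\log(5/3)$, that is, $r\le1/4$, and assume (A1)--(A3). Every valid procedure with $\E N<\infty$ satisfies
\begin{equation}\label{eq:main}
\sqrt{2\ell_\alpha}\left(\frac{\sigma_k}{\sqrt{n_k}}+\frac{\sigma_K}{\sqrt{n_K}}\right)\le(1+C\Delta)\Delta_k
\qquad\text{for all }k<K.
\end{equation}
Conversely, suppose that $K=2$ and that $m_1,m_2>0$ satisfy
\[
\sqrt{2\log(1/\alpha)}\left(\frac{\sigma_1}{\sqrt{m_1}}+\frac{\sigma_2}{\sqrt{m_2}}\right)\le(1-C\Delta)\Delta .
\]
Then a valid threshold test tuned to $\bF$ has $n_1\le m_1$ and $n_2\le m_2$.
\end{theorem}

The theorem holds for every allocation and does not require $\alpha\to0$. Minimizing $n_1+n_2$ shows that the optimal expected size of a valid test is
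\[
\{1+O(\Delta)\}\,T_{\rm sep}\log(1/\alpha).
\]
The minimizing allocation is $n_k\propto\sigma_k^{2/3}$, in place of the Neyman allocation $n_k\propto\sigma_k$. Privacy thus has two separate first-order costs. It inflates the variance in \eqref{eq:sigma}, and it prevents the arms from sharing the burden of proof.

A shape condition can replace the assumption that the gap is small.

\begin{theorem}[Fixed Gaps]\label{thm:fixed}
Let $K=2$, $r\le1/4$, and let $\bF$ be regular with $q_1<q_2$. Suppose that on $[q_1,q_2]$ the densities are positive and $f_2/f_1$ is nondecreasing. If
\[
\Gamma:=\max\{F_1(q_2)-\tau,\ \tau-F_2(q_1)\}<\tfrac23\min(\tau,1-\tau),
\]
then the infimum over valid tests satisfies
\[
(1-4r\Gamma)^3\,T(\bF)\log(1/\alpha)\le\inf\E N\le T(\bF)\{\log(1/\alpha)+\eps\}.
\]
\end{theorem}

The ratio of these bounds tends to one as $\eps\to0$, with $\bF$ and $\alpha$ fixed. The conditions hold for the medians of $N(0,1)$ and $N(\Delta,1)$ whenever $0<\Delta\le0.9$.

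For weaker privacy, the lower bound interpolates between the two benchmarks in \eqref{eq:benchmarks}. Define
\begin{equation}\label{eq:omega}
\omega=\min\{1,\ 4(1-r)/3\}\in(0,1].
\end{equation}

\begin{theorem}[Every Privacy Level]\label{thm:all}
Let $K=2$ and $0<\eps<\infty$, and assume (A1)--(A3). Every valid procedure satisfies
\[
\E N\ge(1-C\Delta)\,\ell_\alpha\left\{\omega\sqrt{T_{\rm sep}}+(1-\omega)\sqrt{T_{\rm G}}\right\}^2 .
\]
\end{theorem}

Since $\omega>0$, no finite privacy budget attains the Gaussian benchmark as $\Delta\to0$.

\section{Sequential Applications}\label{sec:apps}

\subsection{Locally Private Quantile Best-Arm Identification}

The pairwise bounds \eqref{eq:main} imply that every procedure pays, arm by arm, the cost of confirmation at some common threshold.

\begin{corollary}[Optimality among All Private Protocols]\label{cor:bai}
Let $r\le1/4$ and assume (A1)--(A3). For every valid procedure with $\E N<\infty$, there is an $x\in(q',q_K)$ such that
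\[
n_k\ge(1-C\Delta)\,\ell_\alpha/d_k(x)\qquad\text{for all }k.
\]
Hence, as $\alpha\to0$, Algorithm~\ref{alg} is optimal among all valid procedures up to a factor $1+O(\Delta)$.
\end{corollary}

For example, suppose that all arms have the same $\sigma$ and all gaps equal $\Delta$. To leading order in $\Delta$, the complexity is then $2\sigma^2\{1+(K-1)^{1/3}\}^3/\Delta^2$. The best arm receives $(K-1)^{2/3}$ times as many records as each rival, compared with $(K-1)^{1/2}$ for Gaussian means.

\subsection{When Interval Separation Can Be Improved}

The next two constructions show that Theorem~\ref{thm:main} needs both a bound on $\eps$ and an unknown Lipschitz constant.

\begin{proposition}[Weak Privacy]\label{prop:weak}
Let $\tau=1/2$, fix $F_1$ satisfying (A1)--(A2), and let $F_2=F_1(\cdot-\Delta)$. For each fixed integer $J\ge2$ and all small $\Delta>0$, there are valid tests tuned to $\bF$, with $J$-valued messages, for which
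\[
\limsup_{\alpha\to0}\frac{\E N}{\log(1/\alpha)}
\le\{1+O(\Delta)\}\left\{\frac{(J-2+\sqrt2)(e^\eps+J-1)}{(J-1)(e^\eps+1)}\right\}^2T_{\rm G}.
\]
\end{proposition}

With $J=3$, the squared factor is below $2$ when $e^\eps>2+2\sqrt2$. With $J$ of order $e^{\eps/2}$, it is $1+O(e^{-\eps/2})$. Table~\ref{tab} evaluates our bounds at four privacy levels used by \citet{chw}.

\begin{table}[htbp]
\centering
\begin{tabular}{lcccc}
\toprule
Truthful-response rate $r$ & 0.25 & 0.5 & 0.75 & 0.9\\
\midrule
Lower bound (Theorem~\ref{thm:all}) & 2 & 1.62 & 1.29 & 1.11\\
Upper bound (Proposition~\ref{prop:weak}) & 2 & 2 & 1.85 & 1.57\\
\bottomrule
\end{tabular}
\caption{Optimal expected sample size divided by $T_{\rm G}\log(1/\alpha)$, for medians in a shift model, as $\alpha\to0$ and then $\Delta\to0$. Entries are rounded outward.}\label{tab}
\end{table}

\begin{proposition}[Known Smoothness]\label{prop:known}
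Let $K=2$, fix $\alpha$ and $\eps$, and assume (A1)--(A3). There is a threshold test tuned to $\bF$ that has level $\alpha$ on all null instances with $\Lambda$-Lipschitz densities and satisfies $\E N\le\{1+o(1)\}T_{\rm G}\log(1/\alpha)$ as $\Delta\to0$.
\end{proposition}

\section{Concluding Remarks}\label{sec:end}

Under strong privacy and for small gaps, a test calibrated in finite samples over the model of \citet{chw} can match the nominal sample size of their interval-separation rule and cannot improve on it. The lower bounds do not apply to tests whose validity is only pointwise and asymptotic, which include their original test.

Two questions remain. First, we have not found the optimal constant at intermediate privacy levels. For medians in a shift model, in the limit of Table~\ref{tab}, $T_{\rm sep}$ is optimal for $\eps\le0.51$ and is not optimal for $\eps\ge1.58$. Second, our matching tests at fixed $\alpha$ are tuned to the alternative, while Algorithm~\ref{alg} is optimal only as $\alpha\to0$. We have not determined the cost of adapting to an unknown gap at fixed $\alpha$.

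\appendix

\section{Proofs of the Lower Bounds}

We assume $\E N<\infty$ throughout, since otherwise there is nothing to prove. Write $RG$ for the output law of a kernel $R$ with input law $G$, and $\osc g=\sup g-\inf g$. If $R$ is $\eps$-LDP and $g(x)=R(B\mid x)$, then
\begin{equation}\label{eq:osc}
\osc g\le(e^\eps-1)\inf g,\qquad
\left|\int g\,d(G-G')\right|\le(e^\eps-1)\,{\rm TV}(G,G')\inf g .
\end{equation}
Taylor's formula gives
\begin{equation}\label{eq:taylor}
d_k(x)=\frac{r^2\{F_k(x)-\tau\}^2}{2\tilde p(1-\tilde p)}
\end{equation}
for some $\tilde p$ between $p_0$ and $p(F_k(x))$. Under (A3), it follows that
\begin{equation}\label{eq:expand}
d_k(x)=\{1+O(\Delta)\}\frac{(x-q_k)^2}{2\sigma_k^2}\qquad\text{uniformly for }|x-q_k|\le\Delta.
\end{equation}

\subsection{Change of Measure}

\begin{lemma}\label{lem:change}
Fix $k<K$ and $y\in[q_k,q_K]$. Let $G_k,G_K$ be absolutely continuous distribution functions with $G_k(y)\le\tau\le G_K(y)$, and let $G_j=F_j$ for the other arms. Every valid procedure satisfies
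\begin{equation}\label{eq:change}
\E\sum_{t=1}^N\KL(R_tF_{I_t}\,\|\,R_tG_{I_t})\ge\ell_\alpha .
\end{equation}
\end{lemma}

\begin{proof}
We have $F_k(y)\ge\tau\ge F_K(y)$. Replacing each $G_j$ by a mixture of $G_j$ and $F_j$, we may assume $G_k(y)=G_K(y)=\tau$. By convexity, this does not increase any divergence.

For these two arms, approximate the conditional densities on $(-\infty,y)$ and $(y,\infty)$ in $L^1$ by smooth densities compactly supported in those half-lines. Then mix in a small multiple of a normal law with $\tau$-quantile $y$. For identification, use a normal law with $\tau$-quantile $y+1$ on arm $k$ instead. The resulting instance $\bG'$ is regular and arbitrarily close to $\bG$ in total variation. In the testing case its quantiles are equal. In the identification case arm $K$ is not optimal.

Let $\mathcal E=\{N<\infty\}$ for tests and $\mathcal E=\{N<\infty,\widehat k=K\}$ for identification. Its probability is at most $\alpha$ under $\bG'$. Under $\bF$, it is $1$ in the first case and at least $1-\alpha$ in the second. Apply the chain rule to the transcript stopped at $N\wedge n$, and data processing to the event $\mathcal E\cap\{N\le n\}$. Letting $n\to\infty$ gives \eqref{eq:change} for $\bG'$.

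Finally, \eqref{eq:osc} gives $|\log(dRG_j/dRG_j')|\le(e^\eps-1){\rm TV}(G_j,G_j')$ for every $\eps$-LDP kernel. Since $\E N<\infty$, the inequality passes to $\bG$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}(i)}

Let $\nu_k(B)$ be the expected number of queries to arm $k$ with threshold in $B$. Fix $k<K$, $y\in(q_k,q_K)$ and $\eta>0$. Obtain $G_k$ from $F_k$ by spreading the mass of $(q_k,y]$ uniformly over $(y,y+\eta)$. Obtain $G_K$ from $F_K$ by spreading the mass of $[y,q_K)$ uniformly over $(y-\eta,y)$.

We have $\tau\le G_k\le F_k$ on $(q_k,y+\eta)$ and $G_k=F_k$ elsewhere. A query to arm $k$ at $x$ therefore contributes at most $d_k(x)\ind(q_k<x<y+\eta)$ to \eqref{eq:change}. The symmetric bound holds for arm $K$. Letting $\eta\downarrow0$ gives
\[
A_k(y)+B(y)\ge\ell_\alpha,\qquad
A_k(y)=\int_{(q_k,y]}d_k\,d\nu_k,\qquad
B(y)=\int_{[y,q_K)}d_K\,d\nu_K .
\]
Taking an arm with $q_k=q'$ shows that $B(q'+)\ge\ell_\alpha$. Also $B(q_K-)=0$. Hence, for $0<s<\ell_\alpha$, the point
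\[
y(s)=\sup\{y\in(q',q_K):B(y)\ge s\}
\]
lies in $(q',q_K)$. The quantile transform of the measure $d_K\,d\nu_K$, taken from the right, gives $n_K\ge\int_0^{\ell_\alpha}ds/d_K(y(s))$.

For $k<K$ and $y(s)<y<q_K$, we have $A_k(y)>\ell_\alpha-s$. Thus the generalized inverse of $A_k$ satisfies $A_k^{-1}(\ell_\alpha-s)\le y(s)$. Since $d_k$ is nondecreasing on $(q_k,\infty)$,
\[
n_k\ge\int_0^{\ell_\alpha}\frac{ds}{d_k(A_k^{-1}(\ell_\alpha-s))}\ge\int_0^{\ell_\alpha}\frac{ds}{d_k(y(s))}.
\]
Summing over the arms gives $\E N\ge\ell_\alpha T(\bF)$.\qed

\subsection{A Least Favorable Family}

For general messages, the way in which a null moves probability mass matters. We take part of the mass from near the quantile and part from far away. The following signed measures describe the rearrangement in normalized coordinates, with $\pm\infty$ standing for the two bulks of the distribution.

On $\mathcal S=\{-\infty\}\cup(0,3/2]\cup\{+\infty\}$, put $\mu_u=0$ for $u\le0$, and
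\[
\mu_u=\begin{cases}
u\,\delta_u-\dfrac zu\,\ind(0<z<u)\,dz-\dfrac u2\,\delta_{-\infty},&0<u\le1,\\[2ex]
(3-2u)\delta_u+3(u-1)\delta_{+\infty}-(z\wedge1)\ind(0<z<u)\,dz-\dfrac12\,\delta_{-\infty},&1<u\le\frac32 .
\end{cases}
\]
For $u>0$, the measure $\mu_u$ removes mass $u$ strictly to the left of $u$ and deposits it at $u$ or beyond. The density it removes never exceeds one. Write $\mu_u(\phi)=\int\phi\,d\mu_u$, and define the seminorm
\[
\|\phi\|_*=\left\{2\int_0^{3/2}\mu_u(\phi)^2\,du\right\}^{1/2}.
\]

\begin{lemma}\label{lem:norm}
Every bounded measurable $\phi:\mathcal S\to\R$ satisfies
\[
\|\phi\|_*\le\tfrac14|\phi(+\infty)-\phi(-\infty)|+\tfrac34\osc\phi .
\]
Equality holds for the threshold $\phi(z)=\ind(z>1)$.
\end{lemma}

\begin{proof}
First let $\phi$ be an indicator. Since $\mu_u(1)=0$, we may assume $\phi(-\infty)=0$.

Put $M(u)=\int_0^uz\phi(z)\,dz$ and $M=M(1)$. For $u\le1$ we have $\mu_u(\phi)=u\phi(u)-M(u)/u$. Its square equals $u^2\phi(u)-\{M(u)^2/u\}'$ almost everywhere, so
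\begin{equation}\label{eq:left}
2\int_0^1\mu_u(\phi)^2du=2\int_0^1u^2\phi(u)\,du-2M^2 .
\end{equation}
This step is the classical isometry identity for the Hardy averaging operator \citep{bhs}.

For $u>1$, substitute $t=3-2u\in[0,1)$, so that $2\,du=|dt|$. Define
\[
(\chi(t),c)=\begin{cases}(\phi(u),\,M)&\text{if }\phi(+\infty)=0,\\ (1-\phi(u),\,1-M)&\text{if }\phi(+\infty)=1,\end{cases}
\qquad \beta(t)=\frac12\int_t^1\chi .
\]
In both cases $\mu_u(\phi)^2=\{c-X(t)\}^2$, where $X(t)=t\chi(t)-\beta(t)$. All integrals below are over $(0,1)$ unless marked. Let $B=\int\beta=\frac12\int t\chi$, so that $\int X=B$. Since $\chi=-2\beta'$ and $\beta(1)=0$, integration by parts gives $\int t\chi\beta=\int\beta^2$. Hence
\[
\int X^2=\int t^2\chi-\int\beta^2\le\int t^2\chi-B^2 .
\]
Together with \eqref{eq:left}, this yields
\begin{equation}\label{eq:both}
\|\phi\|_*^2\le2\int u^2\phi+\int t^2\chi-2M^2+c^2-2cB-B^2 .
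\end{equation}

If $\phi(+\infty)=1$, use $\int u^2\phi\le M$ and $\int t^2\chi\le2B$ in \eqref{eq:both}. The result is
\[
\|\phi\|_*^2\le1-(M-B)^2\le1 .
\]
If $\phi(+\infty)=0$, the last four terms of \eqref{eq:both} sum to $-(M+B)^2\le\frac14-M-B$. Therefore
\[
\|\phi\|_*^2\le\frac14+2\int\Bigl(u^2-\frac u2\Bigr)\phi+\int\Bigl(t^2-\frac t2\Bigr)\chi
\le\frac14+3\int_{1/2}^1\Bigl(t^2-\frac t2\Bigr)dt=\frac9{16}.
\]

Thus an indicator has seminorm at most $1$ if it separates $-\infty$ from $+\infty$, and at most $3/4$ otherwise. For general $\phi$, write $\phi-\inf\phi=\int_{\inf\phi}^{\sup\phi}\ind(\phi>s)\,ds$ and apply Minkowski's inequality. The separating levels $s$ have total length $|\phi(+\infty)-\phi(-\infty)|$, which proves the bound. For the threshold, $\mu_u(\phi)=\ind(u>1)$, so $\|\phi\|_*=1$.
\end{proof}

We now embed these measures in the uniform law $P$ on $(0,1)$. Given $A>0$ and $\pi\in(0,1)$, put
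\begin{equation}\label{eq:WH}
W=(1-\omega)A,\qquad H=\omega A/\sqrt\pi ,
\end{equation}
with $\omega$ as in \eqref{eq:omega}. Suppose that a number $D$ satisfies
\begin{equation}\label{eq:D}
W+\tfrac32H\le D<\min(\tau,1-\tau),\qquad \kappa:=(e^\eps-1)D<1 .
\end{equation}
Let $P_-$ and $P_+$ be uniform on $(0,\tau)$ and $(\tau+D,1)$. Obtain $\widetilde\mu_u$ from $\mu_u$ by mapping finite $z$ to $\tau+W+Hz$ and replacing $\delta_{\pm\infty}$ by $P_\pm$. Define
\[
P_u=P+W(P_+-P_-)+H\widetilde\mu_u,\qquad u\le3/2 .
\]
This is a probability measure: it removes density at most one near the quantile, and mass at most $W+H/2<\tau$ uniformly from $(0,\tau)$. Moreover, with $u^+=\max(u,0)$,
\begin{equation}\label{eq:push}
{\rm TV}(P_u,P)\le D,\qquad P_u\bigl((0,\ \tau+W+Hu^+)\bigr)=\tau .
\end{equation}
Its only possible singular part is an atom at $\tau+W+Hu$, when $u>0$.

\begin{lemma}[Information in One Message]\label{lem:message}
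Let $U\le3/2$ be a random variable with density at most $2\pi$. Every $\eps$-LDP kernel $R$ on $(0,1)$ satisfies
\[
\E_U\KL(RP\,\|\,RP_U)\le\frac{A^2}{2v(1-\kappa)^2}.
\]
\end{lemma}

\begin{proof}
Relative entropy is the increasing limit of its values along a refining sequence of finite partitions that generates the output $\sigma$-field. By monotone convergence, we may assume that $R$ has finitely many outputs. Associate with each output the function $g$ that gives its probability, and omit outputs with $g\equiv0$. Sums below run over outputs.

Put $\zeta=(P_U-P)(g)/P(g)$. Then $\sum P(g)\zeta=0$, and $|\zeta|\le\kappa$ by \eqref{eq:osc} and \eqref{eq:push}. Hence
\begin{equation}\label{eq:chi}
\KL(RP\|RP_U)=\sum P(g)\{\zeta-\log(1+\zeta)\}\le\frac1{2(1-\kappa)}\sum\frac{\{(P_U-P)(g)\}^2}{P(g)} .
\end{equation}
Let $g_\pm=P_\pm(g)$ and $j=|g_+-g_-|\le\osc g$. By Minkowski's inequality and Lemma~\ref{lem:norm},
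\begin{align*}
\bigl[\E_U\{(P_U-P)(g)\}^2\bigr]^{1/2}
&\le Wj+H\sqrt\pi\,\bigl(\tfrac14j+\tfrac34\osc g\bigr)\\
&=A\bigl\{j+\tfrac34\omega(\osc g-j)\bigr\}\\
&\le A\{rj+(1-r)\osc g\}\\
&\le Ar(g_++g_-).
\end{align*}
The third line uses $\frac34\omega\le1-r$. The fourth uses privacy, in the form $(1-r)\osc g\le2r\min(g_+,g_-)$.

Write $g_\pm=\bar g(1\pm\theta)$ and $m=1-2\tau$. Privacy gives $|\theta|\le r$, and we have $\sum\bar g=1$ and $\sum\bar g\theta=0$. The law $\tau P_-+(1-\tau)P_+$ is at total variation distance $D$ from $P$. So \eqref{eq:osc} gives $P(g)\ge(1-\kappa)\bar g(1+m\theta)$. The expectation of \eqref{eq:chi} is therefore at most $A^2/\{2(1-\kappa)^2\}$ times
\[
4r^2\sum\frac{\bar g}{1+m\theta}
\le\frac{4r^2}{1-m^2r^2}\sum\bar g(1-m\theta)=\frac1v .\qedhere
\]
\end{proof}

\subsection{Combining the Two Arms}

Consider one suboptimal arm and the best arm, relabeled $1$ and $2$. Any other arms are left unchanged. For $y\in[q_1,q_2]$, put $\gamma_k(y)=|F_k(y)-\tau|$.

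\begin{lemma}\label{lem:master}
Let $A_1,A_2,\pi_1,\pi_2>0$ with $\pi_1+\pi_2=1$. Define $W_k,H_k$ from $(A_k,\pi_k)$ by \eqref{eq:WH}, and suppose that \eqref{eq:D} holds for both arms with a common $D$. If
\begin{equation}\label{eq:line}
\sum_{k=1}^2\pi_k\,\frac{\gamma_k(y)-W_k}{H_k}\le1\qquad\text{for all }y\in[q_1,q_2],
\end{equation}
then every valid procedure satisfies $n_1A_1^2+n_2A_2^2\ge2v(1-\kappa)^2\ell_\alpha$.
\end{lemma}

\begin{proof}
For $s\in(0,1)$, put
\[
u_1(s)=\frac32-\frac{1-s}{2\pi_1},\qquad u_2(s)=\frac32-\frac{s}{2\pi_2}.
\]
Then $\pi_1u_1+\pi_2u_2=1$. If $s$ is uniform, $u_k(s)$ has density at most $2\pi_k$.

Let $G_{1,s}$ be the image of $P_{u_1(s)}$ under the quantile function of $F_1$. Define $G_{2,s}$ in the same way from $u_2(s)$, after reflecting the real line. Reflection exchanges $\tau$ and $1-\tau$ and preserves $v$. Composing a kernel with a quantile function preserves privacy. Lemma~\ref{lem:message} therefore gives, for every $\eps$-LDP kernel $R$,
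\begin{equation}\label{eq:avg}
\int_0^1\KL(RF_k\|RG_{k,s})\,ds\le\frac{A_k^2}{2v(1-\kappa)^2}.
\end{equation}

We remove the atoms by averaging. For $\eta<s<1-\eta$, let
\[
\overline G_{1,s}=\frac1\eta\int_s^{s+\eta}G_{1,s'}\,ds',\qquad
\overline G_{2,s}=\frac1\eta\int_{s-\eta}^{s}G_{2,s'}\,ds' .
\]
The corresponding averages of $P_u$ are absolutely continuous with respect to $P$. Thus $\overline G_{k,s}$ is absolutely continuous with respect to $F_k$, and hence has a density. Both averages use only values $u_k(s')>u_k(s)$. By \eqref{eq:push}, for $y\in[q_1,q_2]$,
\begin{align*}
\gamma_1(y)\le W_1+H_1u_1(s)^+&\ \Longrightarrow\ \overline G_{1,s}(y)\le\tau,\\
\gamma_2(y)\le W_2+H_2u_2(s)^+&\ \Longrightarrow\ \overline G_{2,s}(y)\ge\tau .
\end{align*}
Let $y$ be the largest point of $[q_1,q_2]$ that satisfies the first premise. If $y=q_2$, the second premise holds because $\gamma_2(q_2)=0$. Otherwise, continuity gives $\{\gamma_1(y)-W_1\}/H_1=u_1(s)^+\ge u_1(s)$. Then \eqref{eq:line} gives $\{\gamma_2(y)-W_2\}/H_2\le u_2(s)$, and the second premise holds again.

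Lemma~\ref{lem:change} thus applies to $(\overline G_{1,s},\overline G_{2,s})$. Integrate \eqref{eq:change} over $s\in(\eta,1-\eta)$. Convexity of relative entropy, Tonelli's theorem and \eqref{eq:avg} give
\[
(1-2\eta)\ell_\alpha\le\frac{n_1A_1^2+n_2A_2^2}{2v(1-\kappa)^2}.
\]
Let $\eta\downarrow0$.
\end{proof}

\subsection{Proofs of \eqref{eq:main}, Theorem~\ref{thm:all} and Corollary~\ref{cor:bai}}

Keep the labels $1,2$, and write $\Delta=q_2-q_1$ for the gap of this pair. Let $a_1,a_2>0$ satisfy
\begin{equation}\label{eq:a}
\omega S+(1-\omega)(a_1+a_2)=\Delta,\qquad S=(a_1^{2/3}+a_2^{2/3})^{3/2}.
\end{equation}
Put $\bar f_k=f_k(q_k)+\Lambda\Delta$, $A_k=\bar f_ka_k$ and $\pi_k=(a_k/S)^{2/3}$. Then $W_k=(1-\omega)\bar f_ka_k$ and $H_k=\omega\bar f_k\pi_kS$. Since $\gamma_k(y)\le\bar f_k|y-q_k|$, the left side of \eqref{eq:line} is at most
\[
\frac{\Delta-(1-\omega)(a_1+a_2)}{\omega S}=1 .
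\]
A $\Lambda$-Lipschitz density is bounded by $\sqrt\Lambda$. Hence \eqref{eq:D} holds with $D=\frac32\Delta\max_k\bar f_k=O(\Delta)$, once $\Delta_0$ is small. Lemma~\ref{lem:master} now gives
\begin{equation}\label{eq:dual}
\frac{n_1a_1^2}{\sigma_1^2}+\frac{n_2a_2^2}{\sigma_2^2}\ge2(1-C\Delta)\ell_\alpha
\end{equation}
for all $(a_1,a_2)$ satisfying \eqref{eq:a}, with $C$ independent of this choice. Taking $a_k$ proportional to $\sigma_k$ proves Theorem~\ref{thm:all}.

If $r\le1/4$, then $\omega=1$. Letting either $a_k$ tend to zero in \eqref{eq:dual} shows that $n_1,n_2>0$. Put $s_k=\sigma_k/\sqrt{n_k}$ and choose $a_k=\Delta\{s_k/(s_1+s_2)\}^{3/2}$. The left side of \eqref{eq:dual} becomes $\Delta^2/(s_1+s_2)^2$, which proves \eqref{eq:main}.

For the corollary, return to the original labels and the original $\Delta$. Define $x$ by $q_K-x=\sqrt{2\ell_\alpha}\,s_K/(1+C\Delta)$. By \eqref{eq:main}, $x-q_k\ge\sqrt{2\ell_\alpha}\,s_k/(1+C\Delta)>0$ for every $k<K$. Now apply \eqref{eq:expand}. The statement about Algorithm~\ref{alg} follows by summing over arms and using Theorem~\ref{thm:threshold}(iii).\qed

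\subsection{Proof of Theorem~\ref{thm:fixed}}

The upper bound is Theorem~\ref{thm:threshold}(ii). For the lower bound, let $x\in(q_1,q_2)$ minimize $\gamma_1^{-2}+\gamma_2^{-2}$, and let $V$ be the minimum. Consider
\[
\Psi(y)=\frac{\gamma_1(y)}{\gamma_1(x)^3}+\frac{\gamma_2(y)}{\gamma_2(x)^3},\qquad
\Psi'(y)=f_1(y)\left\{\frac1{\gamma_1(x)^3}-\frac{f_2(y)/f_1(y)}{\gamma_2(x)^3}\right\}.
\]
The first-order condition for $x$ is $\Psi'(x)=0$. The expression in braces is nonincreasing, so $\Psi\le\Psi(x)=V$ on $[q_1,q_2]$.

Take $A_k=V^{-1/2}$ and $\pi_k=\gamma_k(x)^{-2}/V$. Since $\omega=1$, we have $W_k=0$ and $H_k=\gamma_k(x)\le\Gamma$. Condition \eqref{eq:line} is then exactly $\Psi\le V$. Condition \eqref{eq:D} holds with $D=3\Gamma/2$ and $\kappa=3r\Gamma/(1-r)\le4r\Gamma$. Lemma~\ref{lem:master} gives
\[
\E N\ge2vV(1-\kappa)^2\log(1/\alpha).
\]
In \eqref{eq:taylor}, we have $|\tilde p-p_0|\le r\Gamma\le\kappa\min(p_0,1-p_0)$, and so $\tilde p(1-\tilde p)\le(1+\kappa)r^2v$. It follows that $T(\bF)\le2vV(1+\kappa)\le2vV/(1-\kappa)$, which completes the proof.\qed

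\section{Proofs of the Upper Bounds}

We use a standard consequence of Wald's identity. A random walk with bounded i.i.d.\ increments, positive mean $\mu$, and increments at most $c$ reaches a level $b>0$ in expected time at most $(b+c)/\mu$.

\subsection{Theorem~\ref{thm:threshold}(ii) and the Converse in Theorem~\ref{thm:main}}

Fix $x\in(q_1,q_2)$. On each arm in turn, run \eqref{eq:walk} with guess $p(F_k(x))$ and boundary $\log(1/\alpha)$. Reject once both $q_1\le x$ and $q_2>x$ are confirmed. On any null instance one of these statements is false, so the test has level $\alpha$. No splitting of $\alpha$ is needed, by the intersection--union principle \citep{berger}.

The increments are at most $\eps$ in absolute value, so $n_k\le\{\log(1/\alpha)+\eps\}/d_k(x)$. Minimizing over $x$ proves Theorem~\ref{thm:threshold}(ii).

Under (A3) the increments are $O(\Delta)$. Since $\alpha<1/2$, \eqref{eq:expand} gives
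\[
n_k\le\{1+O(\Delta)\}\frac{2\sigma_k^2\log(1/\alpha)}{(x-q_k)^2}.
\]
Choose $x$ so that $|x-q_k|$ is proportional to $\sigma_k/\sqrt{m_k}$. For $C$ large enough, the hypothesis in Theorem~\ref{thm:main} then yields $n_k\le m_k$.\qed

\subsection{Proof of Theorem~\ref{thm:threshold}(iii)}

Conditionally on the past, each walk in round $s$ confirms a false statement with probability at most $e^{-b_s}$. The total is at most $\sum_{s\ge1}\alpha/\{s(s+1)\}=\alpha$. Outside this event, $q_k\in(L_k,U_k]$ throughout, and the algorithm can output only a strictly best arm. This proves coverage and validity.

Write $T=T(\bF)$. In this paragraph, $o(1)$ refers to $s\to\infty$ and is uniform over all $\alpha$ with $s_0\le s$. By Hoeffding's inequality, all pilot errors in round $s$ are at most $s^{-1/4}$, except with probability $6Ks^2e^{-2\sqrt s}$. On this event and for large $s$, the grid point nearest a minimizer of \eqref{eq:T} is eligible and has estimated cost $T+o(1)$. The chosen point therefore satisfies
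\[
\sum_k1/\kl(\widehat p_k(x),p_0)\le T+o(1).
\]
The true drift $\mu_k$ of the $k$th walk differs from $\kl(\widehat p_k(x),p_0)$ by at most $2\eps s^{-1/4}$. Hence $\mu_k\ge1/(2T)$ and $\sum_k1/\mu_k\le T+o(1)$. Since $b_s\le s^4+\log\{Ks(s+1)\}$, Hoeffding's inequality bounds the probability that a walk fails to cross by time $s^5$ by $e^{-cs^5}$, for some $c>0$. So for all large $s$, round $s$ fails to stop with conditional probability at most $e^{-\sqrt s}$.

Round $s$ uses at most $3Ks^3$ pilot records and at most $4Ks^5$ records in all. As $\alpha\to0$, we have $s_0\to\infty$ and
\[
\E N\le3Ks_0^3+\{T+o(1)\}(b_{s_0}+\eps)+\sum_{s\ge s_0}8K(s+1)^5e^{-\sqrt s}
=\{T+o(1)\}\log(1/\alpha).
\]
Part (i) supplies the matching lower bound.\qed

\subsection{Proof of Proposition~\ref{prop:weak}}

Put $\vartheta=(J-1)/(J-2+\sqrt2)$ and $\rho=(e^\eps-1)/(e^\eps+J-1)$. Divide the line into $J$ cells at the points
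\[
x_j=q_1+\Delta\{\tfrac12+(j-J/2)(1-\vartheta)\},\qquad 1\le j\le J-1 .
\]
They satisfy $q_2-x_1=x_{J-1}-q_1=\vartheta\Delta/\sqrt2$. Each participant reports the true cell with probability $\rho$ and a uniform cell otherwise. This kernel is $\eps$-LDP. A report $Z$ from arm $k$ gives the unbiased estimates
\[
Y_{k,j}=\{\ind(Z\le j)-(1-\rho)j/J\}/\rho
\]
of $F_k(x_j)$. Draw reports in pairs, one from each arm, and form
\[
D_0=\tfrac12-Y_{2,1},\qquad
D_j=\frac{Y_{1,j}-Y_{2,j+1}}{\sqrt2}\quad(1\le j\le J-2),\qquad
D_{J-1}=Y_{1,J-1}-\tfrac12 .
\]
By Hoeffding's lemma, each $D_j$ is sub-Gaussian about its mean with variance proxy $1/(4\rho^2)$. Under $\bF$, the smallest of their means is $\mu=\{1+O(\Delta)\}\vartheta f_1(q_1)\Delta/\sqrt2$.

Reject after the first $n$ pairs for which
\[
4\rho^2\mu\sum_{i\le n}(D_{j,i}-\mu/2)\ge\log(1/\alpha)\qquad\text{for every }j .
\]
On a null instance, the cell containing the common median identifies a $D_j$ with nonpositive mean. For this $j$, the exponential of the left side is a supermartingale, so the test is valid.

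Under $\bF$, each left side has drift at least $2\rho^2\mu^2$. Summing Hoeffding's tail bound over $n$ shows that the expected number of pairs is at most $\{1+o(1)\}\log(1/\alpha)/(2\rho^2\mu^2)$ as $\alpha\to0$. Finally, $T_{\rm G}=2/\{rf_1(q_1)\Delta\}^2$, so
\[
\frac1{\rho^2\mu^2}=\{1+O(\Delta)\}\Bigl(\frac r{\rho\vartheta}\Bigr)^2T_{\rm G}.
\]
Substituting $r/\rho=(e^\eps+J-1)/(e^\eps+1)$ gives the claim.\qed

\subsection{Proof of Proposition~\ref{prop:known}}

Let $D_1,D_2,\ldots$ be i.i.d.\ and bounded by a constant. Suppose that under $\bF$ they have mean $\mu\downarrow0$ and second moment at most $V$, where $V$ is bounded away from $0$ and $\infty$. The process $\prod_{i\le n}(1+\mu D_i/V)$ is a nonnegative supermartingale on any instance where their mean is nonpositive. Under $\bF$, its logarithm has increments $O(\mu)$ and drift at least $\mu^2/(2V)-O(\mu^3)$. Waiting for it to reach $1/\alpha$ thus confirms a positive mean at level $\alpha$, in expected time at most
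\begin{equation}\label{eq:bet}
\{1+o(1)\}\,2V\log(1/\alpha)/\mu^2 .
\end{equation}

Put $x=q_1$, $h=\Delta^{1/2}$ and $\varphi_k=f_k(q_k)$, and let $\bG$ denote the unknown instance. First confirm, one after another, the eight one-sided inequalities in
\begin{equation}\label{eq:checks}
|G_k(x+h)-G_k(x)-\varphi_kh|<\Delta^{3/4},\qquad |G_k(x)-\tau|<\Delta^{7/8},\qquad k=1,2 .
\end{equation}
Each asserts that an affine function of at most two distribution-function values is positive. That function has a bounded unbiased estimate from one randomly chosen threshold query. Under $\bF$, the left sides of \eqref{eq:checks} are $O(\Delta)$. By \eqref{eq:bet}, these steps cost $O(\Delta^{-7/4})$ records in expectation.

Suppose that $G_k$ has a $\Lambda$-Lipschitz density and satisfies \eqref{eq:checks}. Its density is then $\varphi_k+O(\Delta^{1/4})$ on $[x-h,x+h]$, and its quantile is $x-\{G_k(x)-\tau\}/\varphi_k+O(\Delta^{9/8})$. For a large enough constant $C'$, equality of the quantiles is therefore incompatible with \eqref{eq:checks} together with
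\[
\frac{G_1(x)-\tau}{\varphi_1}-\frac{G_2(x)-\tau}{\varphi_2}-C'\Delta^{9/8}>0 .
\]
To confirm this ninth inequality, query arm $k$ at $x$ with probability $w_k=\sigma_k/(\sigma_1+\sigma_2)$. From the report $Z$, form
\[
D=(-1)^{k-1}\frac{Z-p_0}{r\varphi_kw_k}-C'\Delta^{9/8}.
\]
Under $\bF$, its mean is $\Delta\{1+o(1)\}$ and its second moment is $\sum_k\sigma_k^2/w_k+o(1)=(\sigma_1+\sigma_2)^2+o(1)$. By \eqref{eq:bet}, this step costs at most $\{1+o(1)\}T_{\rm G}\log(1/\alpha)$.

Reject when all nine inequalities are confirmed. On each null instance with $\Lambda$-Lipschitz densities, at least one of them is false, so the test has level $\alpha$.\qed

\end{document}
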